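# A sharp bound on the screening of strategic experts who discount the future

Claude

*Autonomous unpublished manuscript*

## Abstract

A principal offers a contract to an expert who may or may not know which process, in a given class, generates the data. There are $m$ outcomes per period, contingent payoffs are bounded, and the discount factor is $\beta\in(0,1)$. Al-Najjar and Sandroni (2013) proved that, on a near convex class, an uninformed expert accepts every contract that all informed experts accept. We give a quantitative and constructive version of their theorem for arbitrary classes.

An uninformed expert who looks up the terms of only $n$ announcements, and randomizes among them, falls short of the payoff assured to informed experts by at most a sum of two terms. The first measures the nonconvexity of the class. It is exact, and it vanishes if and only if the closure of the class is convex. The second is of order $n^{-1/2-\alpha}$, where $\alpha=\log(1/\beta)/\log m$. This order is optimal on every dense near convex class, both for the number of announcements looked up and for the number used. We also obtain the optimal order under hyperbolic and other summable discounting whose successive weights have ratios bounded away from zero.

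## 1. Introduction

A buyer of forecasts would like to pay only those who know something. Suppose that Alice offers Bob a contract whose payments depend on the stochastic process he announces and on the data that follow. The contract screens if Bob signs it when he knows the true process and declines when he knows only a class to which the process belongs.

Olszewski and Sandroni (2007) showed that screening fails when the class is unrestricted, and Olszewski and Sandroni (2009a) treated closed convex classes. Without discounting there are positive results (Olszewski and Sandroni, 2009b; Al-Najjar et al., 2010). With discounting and bounded payoffs, Al-Najjar and Sandroni (2013) proved that screening fails on every *near convex* class, meaning one that is closed under even mixtures. For each $\delta>0$, some finite lottery over announcements gives the uninformed expert all but $\delta$ of the payoff assured to informed experts.

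That theorem leaves Alice two hopes. The first is to depart from convexity. Babaioff et al. (2011) show that screening is possible when the uninformed expert's average belief lies outside the permitted set. Pomatto (2021) characterizes the classes that admit nonmanipulable tests, by comparing the announced law with that of a Bayesian observer. Whitmeyer and Zhang (2026) use a gap in the class to screen experts who can acquire information.

The second hope is that Bob's lottery is too large, or too hard to find. It comes from a minimax theorem applied to the whole contract, and no bound is given on its size. Fortnow and Vohra (2009) and Hu and Shmaya (2013) show that computational limits on the expert can help a tester. Chung et al. (2013) obtain an impossibility result when Nature is computationally limited too.

We measure what each hope is worth under discounting. Bob is not shown the contract. He may ask for $n$ *quotes*, each giving the payments attached to one announcement, and he then randomizes among these $n$ announcements. Suppose there are $m$ outcomes, contingent payoffs are bounded by $M$, and the discount factor $\beta$ is fixed. We show that, on any class $\Theta$, he can hold his shortfall to

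$$M\rho(\Theta)+O\big(Mn^{-1/2-\alpha}\big),\qquad \alpha=\frac{\log(1/\beta)}{\log m}.$$

Here $\rho(\Theta)$ is the discounted distance between the class and its convex hull. The theorem of Al-Najjar and Sandroni follows by taking $\rho(\Theta)=0$ and letting $n$ grow. The first term cannot be lowered for any class. The order of the second cannot be improved on any dense class, such as the class of all processes. The first term is a discounted counterpart of the ideas of Babaioff et al. and Pomatto. The second is our main contribution.

Standard tools give slower rates. After the contract is truncated, sampling (Althöfer, 1994; Lipton and Young, 1994) and multiplicative weights (Freund and Schapire, 1999) give $n^{-1/2}$, up to logarithms. Carathéodory's theorem and the center-of-gravity method (Levin, 1965; Newman, 1965) give $n^{-\alpha}$, up to logarithms. The optimal rate is the *product* of the two, with no logarithm. Discrepancy methods (Spencer, 1985; Reis and Rothvoss, 2022) improve on sampling, but they thin out a good lottery that is already known. Bob has to find one. We count his quotes and the size of his lottery, and make no claim about the running time of his calculations.

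Section 2 sets out the model, Section 3 states the results, and Section 4 concludes. The proofs are in Section 5.

## 2. Basic definitions

Let $S$ be a set of $m\ge2$ outcomes, with $m$ finite, and let $\Omega=S^\infty$ carry the product topology. For a path $s\in\Omega$, write $s_t\in S^t$ for its first $t$ outcomes. A *process* is a Borel probability measure $P\in\Delta(\Omega)$, and $P_t$ is its marginal on $S^t$. We give $\Delta(\Omega)$ the weak\* topology, in which it is compact. A *class* is a nonempty set $\Theta\subseteq\Delta(\Omega)$. The $\ell_p$ norm of a vector is written $|\cdot|_p$.

Bob gives weight $w_t>0$ to payoffs at date $t\ge1$. Throughout, we assume that for some $b\in(0,1)$,

$$\sum_{t\ge1}w_t<\infty\qquad\text{and}\qquad w_{t+1}\ge b\,w_t\quad\text{for all }t.\tag{2.1}$$

Geometric discounting is the case $w_t=\beta^t$. The metric

$$d(P,Q)=\sum_{t\ge1}w_t\,|P_t-Q_t|_1$$

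induces the weak\* topology.

**Definition 1.** The *nonconvexity* of a class $\Theta$ is

$$\rho(\Theta)=\sup_{Q\in\operatorname{conv}\Theta}\ \inf_{P\in\Theta}d(P,Q).$$

Thus $\rho(\Theta)=0$ if and only if the closure of $\Theta$ is convex. A near convex class contains all finite mixtures of its members with dyadic weights, so its nonconvexity is zero.

### 2.1. Contracts

A *contract with bound $M>0$* assigns to each announcement $P\in\Theta$ the payoff

$$U_P(s)=u(P,\varnothing)+\sum_{t\ge1}w_t\,u(P,s_t),\qquad |u(P,s_t)|\le M\ \text{ for }t\ge1.$$

Each $U_P$ is continuous. We need no bound on the initial transfers $u(P,\varnothing)$, although they are bounded in every contract that we construct.

Let $\bar c>0$ be the largest cost that Bob may incur by announcing a process. A *lottery* $\zeta$ selects among finitely many announcements $P^i\in\Theta$ with probabilities $\gamma_i$. Its *guarantee* is

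$$\Pi(U,\zeta)=\inf_{P\in\Theta}\sum_i\gamma_i\,E^PU_{P^i}.$$

The next definition follows Al-Najjar and Sandroni (2013).

**Definition 2.** The informed expert *accepts* $U$ if $E^PU_P\ge\bar c$ for all $P\in\Theta$. The uninformed expert *accepts* $U$ if $\sup_\zeta\Pi(U,\zeta)\ge\bar c$. The contract *screens* if the first accepts and the second does not.

A contract is *truthful* if $E^PU_P\ge E^PU_Q$ for all $P,Q\in\Theta$.

**Definition 3.** A *procedure with $n$ quotes* names $P^1,\dots,P^n\in\Theta$ in turn, and learns the payments $u(P^i,\cdot)$ after naming $P^i$. It then outputs a lottery. Its choices may depend on $\Theta$, the weights, $M$, $n$ and the quotes received so far, but not otherwise on the contract. A *randomized* procedure may also depend measurably on a private random seed.

All of this takes place before any data are observed.

## 3. Main result

For $n\ge1$, put $\tau=\lfloor\log_m n\rfloor$ and

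$$\varepsilon_n=\sum_{j\ge1}w_{\tau+j}\min\big\{1,\sqrt{j/n}\big\}.$$

By (2.1), $\varepsilon_n\to0$.

**Proposition 1.** *There is a constant $C$, depending only on $m$ and $b$, with the following property. For every class $\Theta$ and every $n$, there is a deterministic procedure with $n$ quotes that, for every contract $U$ with bound $M$ accepted by the informed expert, outputs a lottery $\zeta$ over the quoted announcements with*

$$\Pi(U,\zeta)\ge\bar c-M\rho(\Theta)-CM\varepsilon_n.$$

Each of the two terms is needed.

**Proposition 2.** *Fix $M$ and $n$. In each statement below, the contract has bound $M$ and is accepted by the informed expert.*

*(a) For every class $\Theta$, there is a contract under which every lottery has guarantee at most $\bar c-M\rho(\Theta)$.*

*(b) If $\Theta$ is dense in $\Delta(\Omega)$, there is a truthful contract under which every lottery over at most $n$ announcements has guarantee at most $\bar c-b^{10}M\varepsilon_n/32$.*

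*(c) If $\Theta$ is dense in $\Delta(\Omega)$, then for every randomized procedure with $n$ quotes there are a contract and a process in $\Theta$ under which Bob's expected payoff is at most $\bar c-b^{10}M\varepsilon_n/64$.*

Part (b) applies even if Bob knows the whole contract. Part (c) applies even if his lottery is large and includes announcements that were never quoted.

Proposition 1 and part (a) determine the exact scope of the impossibility theorem.

**Corollary 1.** *Among contracts with bound $M$ that the informed expert accepts, the least value of $\sup_\zeta\Pi(U,\zeta)$ is $\bar c-M\rho(\Theta)$. Hence a screening contract exists if and only if the closure of $\Theta$ is not convex.*

A nonconvex class may still be of little use to Alice. Let $S=\{0,1\}$ and $w_t=\beta^t$, and let $\Theta$ consist of the mixtures of at most $k$ i.i.d. processes. The law of the first $k-1$ outcomes depends only on $k-1$ moments of the mixing distribution. By Carathéodory's theorem, $k$ atoms suffice to match these moments. So $\rho(\Theta)\le2\beta^k/(1-\beta)$.

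**Corollary 2.** *Let $w_t=\beta^t$ and $\alpha=\log(1/\beta)/\log m$. Then $\varepsilon_n$ lies between $\beta/3$ and $1$ times*

$$\frac{n^{-\alpha}}{1-\beta}\,\min\Big\{1,\frac1{\sqrt{(1-\beta)n}}\Big\}.$$

*Fix $m$, $\beta$, $M$ and a dense near convex class. As $\delta\to0$, the number of quotes needed to guarantee $\bar c-\delta$, against every contract with bound $M$ that the informed expert accepts, is of exact order*

$$\delta^{-2/(1+2\alpha)}.$$

*The same is true of the number of announcements needed in the lottery.*

For $\beta\ge1/2$ we may take $b=1/2$. The upper and lower bounds therefore stay within a constant factor of each other as Bob becomes patient.

The propositions cover other time preferences as well. For hyperbolic weights $w_t=t^{-r}$, summing the series shows that $\varepsilon_n$ has order

$$n^{1-r}\ \ (1<r<\tfrac32),\qquad n^{-1/2}\log n\ \ (r=\tfrac32),\qquad n^{-1/2}(\log n)^{3/2-r}\ \ (r>\tfrac32).$$

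Finally, a single bounded payment contingent on one of $N=2^k$ outcomes is covered by $m=2$ and $w_t=2^{-|t-k|}$. On a convex class, $n\le N$ quotes then leave a shortfall of $O\big(M\sqrt{\log(2N/n)/n}\big)$. The usual multiplicative-weights bound has $\log N$ in place of $\log(2N/n)$.

### 3.1. Intuition behind the proof

Suppose that $\Theta$ is convex. Bob searches for a process under which every announcement quoted so far does badly. An announcement does well when it is true, so each quote rules out a half-space of candidates. Once no candidate is left, the minimax theorem supplies a good lottery over the quotes.

Bob splits time at a date $T$ for which $m^T$ is a small multiple of $n$. He treats the first $T$ periods by volume, as in the center-of-gravity method. He treats later periods by choosing the surviving continuation of greatest weighted entropy, as in totally corrective boosting (Warmuth et al., 2006). A single potential combines the two: it integrates over early marginals and maximizes over continuations. A version of Grünbaum's (1960) inequality shows that every quote removes a fixed fraction of this potential. The same $n$ quotes thus serve both purposes. The first reduces the stakes to order $\beta^T\approx n^{-\alpha}$, and the second gains a further factor $n^{-1/2}$. Rodomanov and Nesterov (2023) combine cutting planes with first-order steps in a different way.

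If a bad process survived, many perturbations of it would survive too, and the potential could not be small. We bound their volume by an argument about intersections of slabs, of the kind used in discrepancy theory (Gluskin, 1989). To avoid a logarithmic loss at the boundary of the simplex, Bob searches for the average of the bad process and the uniform one. His trial points may then leave the class, and a device of Cutkosky and Orabona (2018) brings them back.

The lower bounds use sign vectors of the type introduced by Kashin (1977). Part (c) also uses the classical method of hiding a sign pattern from an optimizer (Nemirovski and Yudin, 1983).

## 4. Conclusion

With finitely many outcomes, bounded payoffs and discounting as in (2.1), the largest margin by which Alice can deter an uninformed expert is $M\rho(\Theta)$. Limiting him to $n$ quotes, or to $n$ announcements, adds at most a constant times $M\varepsilon_n$ to this margin. On dense near convex classes it adds exactly that order. Faster rates are possible on some smaller classes, and we have not determined the rate class by class.

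## 5. Proofs

We use the following known results.

**Theorem 5.1** (Fan, 1953, special case). *If $a_1,\dots,a_n$ are continuous affine functions on a nonempty compact convex set $K$, then*

$$\min_{x\in K}\max_i a_i(x)=\max_\gamma\min_{x\in K}\sum_i\gamma_ia_i(x),$$

*where $\gamma$ ranges over probability vectors.*

**Theorem 5.2** (Prékopa, 1973). *If $\varphi\ge0$ is measurable and log-concave on $\mathbb R^k\times\mathbb R$, then $a\mapsto\int\varphi(y,a)\,dy$ is log-concave.*

**Theorem 5.3** (Vaaler, 1979). *Every $k$-dimensional linear subspace of $\mathbb R^N$ meets $[-\frac12,\frac12]^N$ in a set of $k$-dimensional volume at least one.*

Choose $\kappa\ge1$, depending only on $m$ and $b$, such that

$$e^{r/4}>64\,e\,m\,r/b^4\qquad\text{for all }r\ge\kappa.\tag{5.1}$$

In Lemmas 1–4, assume $n\ge\kappa m$. Let $T\ge1$ be the largest integer with $\kappa m^T\le n$, and set

$$D=m^T,\qquad H=T+n,\qquad A=\sum_{j=1}^nw_{T+j}\sqrt j,\qquad\eta=\frac{4A}{\sqrt D}.$$

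For $x\in\mathbb R^{S^H}$, let $x_t$ be its marginal on $S^t$, and define the norm $\|x\|=\sum_{t=1}^Hw_t|x_t|_1$. Let $G$ be the set of functions on $S^H$ of the form

$$g(s_H)=\sum_{t=1}^Hw_t\,g_t(s_t),\qquad |g_t|_\infty\le1.$$

This set is compact and convex, and $\max_{g\in G}\langle g,x\rangle=\|x\|$. So $G$ is the unit ball of the dual norm.

Write $X=\Delta(S^H)$ and $Y=\Delta(S^T)$, and let $\pi\in X$ be uniform. With $\operatorname{Ent}$ denoting Shannon entropy in natural logarithms, define on $X$

$$\psi(x)=\frac1A\sum_{j=1}^n\frac{w_{T+j}}{\sqrt j}\Big[j\log m+\operatorname{Ent}(x_T)-\operatorname{Ent}(x_{T+j})\Big].$$

**Lemma 1.** *The function $\psi$ is continuous and convex, and $0\le\psi\le\log m$. If $x,x'\in X$ and $x_T=x'_T$, then*

$$\frac{\psi(x)+\psi(x')}2-\psi\Big(\frac{x+x'}2\Big)\ge\frac{\|x-x'\|^2}{8A^2}.$$

**Proof.** Continuity is clear. The $j$th bracket is the relative entropy of $x_{T+j}$ with respect to the product of $x_T$ and the uniform law on $S^j$. Relative entropy is jointly convex, so the bracket is convex in $x$. It lies in $[0,j\log m]$, which gives the bounds on $\psi$.

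For probability vectors $p,p'$ with midpoint $\bar p$, Pinsker's inequality gives

$$\operatorname{Ent}(\bar p)-\tfrac12\operatorname{Ent}(p)-\tfrac12\operatorname{Ent}(p')=\tfrac12\mathrm{KL}(p\|\bar p)+\tfrac12\mathrm{KL}(p'\|\bar p)\ge\tfrac18|p-p'|_1^2.$$

Put $d_j=|x_{T+j}-x'_{T+j}|_1$. The left side in the lemma is therefore at least $\frac1{8A}\sum_jw_{T+j}d_j^2/\sqrt j$. Since $x_t=x'_t$ for $t\le T$, the Cauchy–Schwarz inequality gives

$$\|x-x'\|^2=\Big(\sum_jw_{T+j}d_j\Big)^2\le A\sum_j\frac{w_{T+j}d_j^2}{\sqrt j}.\qquad\square$$

For a compact convex set $B\subseteq X$ and $y\in Y$, define

$$\varphi_B(y)=\max\{e^{-D\psi(x)}:x\in B,\ x_T=y\},\qquad Z(B)=\int_Y\varphi_B(y)\,dy.$$

The maximum of the empty set is zero, and $dy$ is $(D-1)$-dimensional volume. By compactness, $\varphi_B$ is upper semicontinuous.

**Lemma 2.** *For every compact convex $B\subseteq X$, there is a point $x(B)\in X$ such that, for all $g\in G$,*

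$$Z\big(\{x\in B:\langle g,x-x(B)\rangle\ge\eta\}\big)\le e^{-1/4}Z(B).$$

**Proof.** If $Z(B)=0$, any point will do. Otherwise, let $\mu$ be the probability measure on $Y$ with density $\varphi_B/Z(B)$. Where $\varphi_B(y)>0$, the maximizer $x^*(y)$ is unique by Lemma 1. The map $x^*$ has a Borel graph and hence is Borel. Set

$$x(B)=\int x^*(y)\,d\mu(y).$$

Fix $g\in G$ and put $a_0=\langle g,x(B)\rangle$. Define

$$B(a)=\{x\in B:\langle g,x\rangle\le a\},\qquad B^-=B(a_0),\qquad B^+=\{x\in B:\langle g,x\rangle\ge a_0+\eta\}.$$

We first show that $Z(B^-)\ge Z(B)/e$. The function $(y,a)\mapsto\varphi_{B(a)}(y)$ is upper semicontinuous. It is also log-concave: a mixture of maximizers for two pairs $(y,a)$ is feasible for the same mixture of the pairs, and $\psi$ is convex. By Theorem 5.2, $F(a)=Z(B(a))/Z(B)$ is log-concave.

Let $\xi(y)=\langle g,x^*(y)\rangle$, whose mean under $\mu$ is $a_0$. If $\xi(y)\le a$, then $\varphi_{B(a)}(y)=\varphi_B(y)$. Hence $F(a)\ge\mu(\xi\le a)$. It follows that $\mu(F(\xi)\le r)\le r$ for all $r\in[0,1]$. By Jensen's inequality,

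$$\log F(a_0)\ge\int\log F(\xi)\,d\mu\ge\int_0^1\log r\,dr=-1.$$

Next we show that

$$\varphi_{B^-}(y)+\varphi_{B^+}(y)\le(1+e^{-2})\,\varphi_B(y).\tag{5.2}$$

Each term on the left is at most $\varphi_B(y)$, so we may assume that both are positive. Their maximizers have the same marginal $y$ and are at distance at least $\eta$. Their midpoint lies in $B$. Since $D\eta^2/(8A^2)=2$, Lemma 1 gives

$$\varphi_B(y)\ge e^2\sqrt{\varphi_{B^-}(y)\,\varphi_{B^+}(y)}.$$

The smaller term is thus at most $e^{-2}\varphi_B(y)$, which proves (5.2). Integrating,

$$Z(B^+)\le(1+e^{-2}-e^{-1})Z(B)\le e^{-1/4}Z(B).\qquad\square$$

Let $V=\{v\in\mathbb R^{S^T}:\sum_hv(h)=0\}$. Extend each $v\in V$ uniformly to $S^H$ by setting $\tilde v(s_H)=m^{-n}v(s_T)$.

**Lemma 3.** *For any $g^1,\dots,g^n\in G$, the set*

$$W=\Big\{v\in V:\ |v|_\infty\le\frac1{2D},\quad|\langle g^i,\tilde v\rangle|\le\eta\ \text{ for all }i\Big\}$$

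*has $(D-1)$-dimensional volume at least $D^{-(D-1)}\big(64n/(b^4D)\big)^{-D}$.*

**Proof.** Let $a^i\in V$ represent the functional $v\mapsto\langle g^i,\tilde v\rangle$ in the Euclidean inner product. Then $W$ is the preimage of $[-\frac12,\frac12]^{D+n}$ under the injective linear map

$$v\longmapsto\Big(Dv,\ \frac{\langle a^1,v\rangle}{2\eta},\dots,\frac{\langle a^n,v\rangle}{2\eta}\Big).$$

The Gram operator of this map on $V$ is $D^2(I+\Gamma)$, where

$$\Gamma=\frac1{64A^2D}\sum_{i=1}^na^i(a^i)^{\top}.$$

By Theorem 5.3,

$$\operatorname{vol}W\ge D^{-(D-1)}\det(I+\Gamma)^{-1/2}.\tag{5.3}$$

Decompose $V$ orthogonally as $V_1\oplus\dots\oplus V_T$. Here $V_k$ consists of the functions of the first $k$ outcomes that are orthogonal to all functions of the first $k-1$. Put $l=T+1-k$. Then $\dim V_k\le m^k\le2^{1-l}D$.

Up to an additive constant, $a^i$ is the average of $g^i=\sum_tw_tg^i_t$ over the last $n$ outcomes. The terms with $t<k$ are orthogonal to $V_k$. By (2.1) and $w_{T+1}\le A$, the sum of the other terms is bounded pointwise by

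$$\sum_{t=k}^Hw_t\le A(1+b^{-1}+\dots+b^{-l})\le A(2/b)^l.$$

The projection of $a^i$ on $V_k$ therefore has squared length at most $DA^2(4/b^2)^l$. So the diagonal block of $\Gamma$ on $V_k$ has trace at most $n(4/b^2)^l/64$.

Apply Hadamard's determinant inequality in an orthonormal basis adapted to the decomposition. By concavity of the logarithm, a block of dimension $p$ and trace $z$ contributes at most $p\log(1+z/p)$ to $\log\det(I+\Gamma)$. This expression is nondecreasing in $p$ and in $z$. Since $n\ge D$,

$$\begin{aligned}\log\det(I+\Gamma)&\le\sum_{l\ge1}2^{1-l}D\,\log\Big(1+\frac n{128D}\Big(\frac8{b^2}\Big)^l\Big)\\&\le\sum_{l\ge1}2^{1-l}D\Big(\log\frac nD+l\log\frac8{b^2}\Big)=2D\log\frac{64n}{b^4D}.\end{aligned}$$

Substituting in (5.3) completes the proof. $\square$

**Lemma 4.** *Start from $B_0=X$. For $i=1,\dots,n$, let $x^i=x(B_{i-1})$, let $g^i\in G$ be arbitrary, and set*

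$$B_i=\{x\in B_{i-1}:\langle g^i,x-x^i\rangle\ge\eta\}.$$

*Put $z^i=2x^i-\pi$. Then for every $Q\in X$ there is an $i$ with $\langle g^i,Q-z^i\rangle<4\eta$.*

**Proof.** Suppose that this fails for some $Q$, and let $q=(Q+\pi)/2$. Then $\langle g^i,q-x^i\rangle\ge2\eta$ for all $i$.

For $v\in W$ we have $|\tilde v|\le\pi/2$ coordinatewise, so $q+\tilde v\in X$. The remaining constraints defining $W$ give $q+\tilde v\in B_n$. Since $\psi\le\log m$, it follows that $\varphi_{B_n}\ge m^{-D}$ on $q_T+W$. By Lemma 3,

$$Z(B_n)\ge D^{-(D-1)}\Big(\frac{64mn}{b^4D}\Big)^{-D}.$$

On the other hand, Lemma 2 and the bound $D!\ge\sqrt D\,(D/e)^D$ give

$$Z(B_n)\le e^{-n/4}\operatorname{vol}Y=e^{-n/4}\frac{\sqrt D}{(D-1)!}\le e^{-n/4}e^DD^{-(D-1)}.$$

With $r=n/D\ge\kappa$, the two bounds yield $e^{r/4}\le64emr/b^4$. This contradicts (5.1). $\square$

**Proof of Proposition 1.** First suppose $n<\kappa m$. Any single announcement guarantees $\bar c-2M\sum_tw_t$. Also $\varepsilon_n\ge n^{-1/2}b^\tau\sum_tw_t$. As $n$ and $\tau$ are bounded in terms of $m$ and $b$, the claim follows.

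Now let $n\ge\kappa m$, and write $\rho=\rho(\Theta)$. Let $K\subseteq X$ be the closed convex hull of $\{P_H:P\in\Theta\}$. Every point of $K$ is at distance at most $\rho$ from this set of marginals. Bob runs the recursion of Lemma 4, obtaining $g^i$ from $z^i$ as follows.

1. He takes a point $k^i\in K$ nearest to $z^i$, and a functional $h^i\in G$ with
$$\langle h^i,Q-z^i\rangle\ge\|k^i-z^i\|\quad\text{for all }Q\in K.$$
If $z^i\in K$, he takes $h^i=0$. Otherwise $h^i$ is obtained by separating $K$ from the open ball of radius $\|k^i-z^i\|$ about $z^i$.

2. He asks for a quote at some $P^i\in\Theta$ with $\|P^i_H-k^i\|\le\rho+\varepsilon_n$.

3. He sets $f^i(s_H)=M^{-1}\sum_{t=1}^Hw_tu(P^i,s_t)$ and $g^i=(h^i-f^i)/2$. Both belong to $G$.

Fix $Q\in K$, and take the index $i$ given by Lemma 4. Then

$$\langle f^i,Q-z^i\rangle>\langle h^i,Q-z^i\rangle-8\eta\ge\|k^i-z^i\|-8\eta.$$

Since $\langle f^i,k^i-z^i\rangle\le\|k^i-z^i\|$, we get $\langle f^i,Q-k^i\rangle>-8\eta$. Hence

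$$\langle f^i,Q-P^i_H\rangle\ge-(\rho+\varepsilon_n+8\eta).$$

Bob chooses probabilities $\gamma_i$ to maximize $\min_{Q\in K}\sum_i\gamma_i\langle f^i,Q-P^i_H\rangle$. This uses no information about the contract beyond his quotes. By Theorem 5.1, the maximum is at least $-(\rho+\varepsilon_n+8\eta)$.

Because $E^{P^i}U_{P^i}\ge\bar c$, every $P\in\Theta$ satisfies

$$E^PU_{P^i}\ge\bar c+M\langle f^i,P_H-P^i_H\rangle-2M\sum_{t>H}w_t.$$

The resulting lottery therefore has

$$\Pi(U,\zeta)\ge\bar c-M\rho-M\Big(\varepsilon_n+8\eta+2\sum_{t>H}w_t\Big).$$

By the choice of $T$, we have $D>n/(\kappa m)$ and $0\le\tau-T\le\log_m(\kappa m)$. Thus $\eta\le4\sqrt{\kappa m}\,A/\sqrt n$. Finally, by (2.1),

$$\frac A{\sqrt n}+\sum_{t>H}w_t=\sum_{j\ge1}w_{T+j}\min\big\{1,\sqrt{j/n}\big\}\le b^{-(\tau-T)}\varepsilon_n.$$

So the term in parentheses is at most $C\varepsilon_n$, with $C$ depending only on $m$ and $b$. $\square$

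The lower bounds rest on two more lemmas. From here on, $n\ge1$ is arbitrary.

**Lemma 5.** *If $N\ge64r$, there are vectors $e^1,\dots,e^N\in\{-1,1\}^r$ such that*

$$\frac1N\sum_h|\langle e^h,v\rangle|\ge\frac14|v|_2\quad\text{for all }v\in\mathbb R^r.$$

**Proof.** Draw the vectors independently and uniformly. For a unit vector $v$, the variable $\langle e^1,v\rangle$ has second moment $1$ and fourth moment at most $3$. By Hölder's inequality, $E|\langle e^1,v\rangle|\ge1/\sqrt3$.

Let $\sigma_h$ be further independent uniform signs. The symmetrization and contraction inequalities (Ledoux and Talagrand, 1991, Chapters 4 and 6) give

$$E\sup_{|v|_2\le1}\Big(E|\langle e^1,v\rangle|-\frac1N\sum_h|\langle e^h,v\rangle|\Big)\le2\,E\Big|\frac1N\sum_h\sigma_he^h\Big|_2\le2\sqrt{\frac rN}\le\frac14.$$

Some realization makes the supremum at most $1/4$, and $1/\sqrt3-1/4>1/4$. $\square$

Let $R=2^p$ be the power of two with $2n<R\le4n$, and put $\ell=b^{10}\varepsilon_n/16$.

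**Lemma 6.** *There are functions $F^a(s)=\sum_{t\ge1}w_tF^a_t(s_t)$, for $a=1,\dots,R$, with $|F^a_t|\le1$ and*

$$\min_{s\in\Omega}\sum_av_aF^a(s)\le-\ell\,|v|_1\quad\text{for all }v\in\mathbb R^R.$$

**Proof.** Put $L=\tau+9$, so that $m^L>256n\ge64R$. Fix a map $\sigma$ from $S$ onto $\{-1,1\}$.

For each $q=0,\dots,p$, split $\{1,\dots,R\}$ into blocks $I_{q,k}$, $0\le k<2^q$, of size $r_q=R/2^q$. Take vectors $e^{q,h}\in\{-1,1\}^{r_q}$, indexed by $h\in S^L$, as in Lemma 5. Identify their coordinates with the elements of each block, in order. For $a\in I_{q,k}$, define

$$\chi_q(a,s)=e^{q,s_L}_a\cdot\sigma(\text{the outcome of }s\text{ at date }L+2^q+k).$$

Distinct pairs $(q,k)$ use distinct dates, all later than $L$.

For $j\ge2$, let $q(j)=\min\{p,\lfloor\log_2j\rfloor-1\}$. Since $2^{q(j)+1}\le j$, the value $\chi_{q(j)}(a,s)$ is known by date $L+j$. Set

$$F^a(s)=\sum_{j\ge2}w_{L+j}\,\chi_{q(j)}(a,s).$$

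Fix $v$, and let $v^{q,k}$ be its restriction to $I_{q,k}$. By choosing the outcome at each date $L+2^q+k$, we can extend any $h\in S^L$ to a path $s(h)$ such that, for all $q$,

$$\sum_av_a\chi_q(a,s(h))=-\sum_k|\langle e^{q,h},v^{q,k}\rangle|.$$

By Lemma 5 and the Cauchy–Schwarz inequality, the average of this quantity over $h$ is at most

$$-\frac14\sum_k|v^{q,k}|_2\le-\frac{|v|_1}{4\sqrt{r_q}}.$$

Moreover, $1/r_{q(j)}\ge\min\{1,j/(16n)\}$. So the average over $h$ of $\sum_av_aF^a(s(h))$ is at most

$$-\frac{|v|_1}{16}\sum_{j\ge2}w_{\tau+9+j}\min\big\{1,\sqrt{j/n}\big\}\le-\frac{b^{10}\varepsilon_n}{16}\,|v|_1.$$

The last step uses $w_{\tau+9+j}\ge b^{10}w_{\tau+j-1}$. $\square$

**Proof of Proposition 2.** (a) By compactness, some $Q$ in the closed convex hull of $\Theta$ has $\inf_{P\in\Theta}d(P,Q)=\rho(\Theta)$. Let

$$u(P,s_t)=M\operatorname{sign}\big(P_t(s_t)-Q_t(s_t)\big),$$

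and choose the initial transfer so that $E^PU_P=\bar c$. For every announcement $P$,

$$E^QU_P=\bar c-M\,d(P,Q)\le\bar c-M\rho(\Theta).$$

The expected payoff of a lottery is continuous and affine in the true process. Its infimum over $\Theta$ is therefore at most its value at $Q$.

(b) Let $\bar F=R^{-1}\sum_aF^a$, and consider the $R$ payment schedules $\bar c+\frac M2(F^a-\bar F)$. Each has bound $M$. Assign to every $P$ a schedule of greatest $P$-expectation. This contract is truthful. The informed expert accepts it because the schedules average to $\bar c$.

A lottery over at most $n$ announcements induces probabilities $\gamma_a$ on the schedules, more than half of which are zero. The vector $v_a=\gamma_a-1/R$ sums to zero, so $|v|_1\ge1$. The lottery pays $\bar c+\frac M2\sum_av_aF^a$. By Lemma 6, this is at most $\bar c-M\ell/2$ on some path. The point mass on that path is a limit of processes in $\Theta$, so the guarantee is at most $\bar c-M\ell/2$.

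(c) Fix $\theta\in\{-1,1\}^R$. Apply Lemma 6 to $v_a=\gamma_a\theta_a$ for each probability vector $\gamma$. By Theorem 5.1, some $Q\in\Delta(\Omega)$ has $\theta_aE^QF^a\le-\ell$ for all $a$. By density, some $Q^\theta\in\Theta$ has

$$\theta_aE^{Q^\theta}F^a\le-\ell/2\quad\text{for all }a.$$

Read an announcement $P$ as a guess $\hat\theta(P)$, where $\hat\theta_a(P)=1$ if $E^PF^a<0$ and $\hat\theta_a(P)=-1$ otherwise. Define a contract $U^\theta$ as follows. If $\hat\theta(P)=\theta$, then $U^\theta_P=\bar c$. Otherwise,

$$U^\theta_P=\bar c+M\theta_aF^a,$$

where $a$ is the first coordinate at which the guess is wrong. At that coordinate $\theta_aE^PF^a\ge0$, so the informed expert accepts. Under $Q^\theta$, every announcement with $\hat\theta(P)\ne\theta$ has expected payoff at most $\bar c-M\ell/2$.

Now draw $\theta$ uniformly, and fix all of Bob's randomness, including that used for his final draw. Evaluate each of his $n$ quotes, and then his final announcement, by comparing the guess with $\theta$ from left to right and stopping at the first error.

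When a coordinate of $\theta$ is inspected for the first time, it is independent of everything seen so far. The results of first inspections are therefore successive independent fair coin tosses. If the final guess equals $\theta$, then all $R$ coordinates have been inspected, and at most $n$ first inspections were errors, since each quote produces at most one. As $R\ge2n+1$, this event has probability at most

$$\Pr\{\operatorname{Binomial}(R,\tfrac12)\le n\}\le\tfrac12.$$

Averaging over Bob's randomness, there is a $\theta$ for which his final guess is wrong with probability at least $1/2$. Under the contract $U^\theta$ and the process $Q^\theta$, his expected payoff is at most $\bar c-M\ell/4$. $\square$

**Proof of Corollary 2.** Let $J$ be a random variable with $\Pr\{J=j\}=(1-\beta)\beta^{j-1}$ for $j\ge1$. Then

$$\varepsilon_n=\frac{\beta^{\tau+1}}{1-\beta}\,E\min\big\{1,\sqrt{J/n}\big\},\qquad\beta n^{-\alpha}\le\beta^{\tau+1}\le n^{-\alpha}.$$

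By Jensen's inequality, the expectation is at most $\min\{1,((1-\beta)n)^{-1/2}\}$. It is at least a third of this, because $J\ge1/(2(1-\beta))$ with probability at least $1/2$. This proves the first claim. For fixed $\beta$, it shows that $\varepsilon_n$ has order $n^{-1/2-\alpha}$. The remaining claims follow from Proposition 1 with $\rho(\Theta)=0$ and from parts (b) and (c) of Proposition 2. $\square$
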